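# An Exchange Argument for Logit Mixing in Multi-Objective Finetuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixing the logits of single-reward policies gives a policy for a weighted sum of the rewards without further training. Wang et al. (2024) bounded the sub-optimality of this mixture when each policy is only $\varepsilon$-optimal. This paper gives a short proof of their theorem in a stronger form: the mixture is $\varepsilon/p_{\min}$-optimal, where $p_{\min}$ is the smallest probability that any of the policies assigns to an output. The proof is an exchange argument whose only tool is the convexity of the KL-divergence. It computes no optimal policy, estimates no partition function, and treats all KL weights, including zero, in the same way.

## 1 Introduction

Language models are often finetuned against several rewards, and the preferred balance between them may be known only at inference time. *Logit mixing* handles this by training one expert per reward and averaging the experts' logits. If every expert exactly maximizes its KL-regularized objective, then the mixture exactly maximizes the weighted objective [5, 8]. Trained experts are not exact, so one needs to know how much mixing can amplify their errors.

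The main theorem of Wang et al. [9] addresses this question. For two $\varepsilon$-optimal experts $\hat\pi_1,\hat\pi_2$ mixed with weights $(1-\lambda,\lambda)$, its explicit form bounds the sub-optimality of the mixture by

$$
\varepsilon\cdot\Big(e^{\eta^2/8}\big((1-\lambda)\,C_{\hat\pi_2,\hat\pi_1}^{\lambda}+\lambda\, C_{\hat\pi_1,\hat\pi_2}^{1-\lambda}\big)+4|\mathcal A|\,p_{\min}^{-1}\Big). \tag{1}
$$

Here $\mathcal A$ is the set of outputs, $\eta$ bounds the experts' logits, $p_{\min}$ is their smallest probability, and $C_{\pi,\pi'}=\sup_{x,y}\pi'(y\mid x)/\pi(y\mid x)$ measures coverage. Both their proof and the recent analysis of Kurennoy et al. [4] start from the closed form of the optimal policies and measure KL-divergences to those optima.

This paper shows that the optima can be left out. Each expert contains a copy of the mixture, scaled by $p_{\min}$. If some policy beats the mixture by $\delta$, then putting that policy in place of the copy improves the experts by at least $p_{\min}\delta$ on weighted average. No expert can be improved by more than $\varepsilon$, so $\delta\le\varepsilon/p_{\min}$.

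We make two contributions:

1. We prove the bound $\varepsilon/p_{\min}$, which implies (1), directly from the definition of the objective. The proof uses one identity and one convexity inequality (Section 3.3).
2. We show that the same proof gives bounds in terms of coverage alone (Section 3.1), and that $\varepsilon/p_{\min}$ is tight up to a factor of four (Section 3.2).

## 2 Problem Setup

Prompts $x$ are drawn from a distribution $\mathcal D$, and outputs $y$ lie in a finite set $\mathcal A$. A policy $\pi$ assigns a distribution $\pi(\cdot\mid x)$ to each prompt. Given a reference policy $\pi_{\rm ref}$, a KL weight $\alpha\in[0,1]$ and a reward $R$, the **finetuning objective** is

$$
V_{\alpha,R}(\pi)=\mathbb E_{x\sim\mathcal D}\Big[(1-\alpha)\,\mathbb E_{y\sim\pi(\cdot\mid x)}R(x,y)-\alpha\,\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_{\rm ref}(\cdot\mid x)\big)\Big].
$$

Let $V^\star_{\alpha,R}$ be its supremum over all policies. We call $\pi$ *$\varepsilon$-optimal for $R$* if $V^\star_{\alpha,R}-V_{\alpha,R}(\pi)\le\varepsilon$.

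Consider rewards $R_1,\dots,R_m$, experts $\hat\pi_1,\dots,\hat\pi_m$, and weights $w_i\ge0$ that sum to one. Put $R_w=\sum_iw_iR_i$. The **logit mixture** is the policy $\hat\pi_w$ defined by

$$
\log\hat\pi_w(y\mid x)=\sum_i w_i\log\hat\pi_i(y\mid x)-\log Z(x), \tag{2}
$$

where $Z(x)$ normalizes. As (1) requires, we take $p_{\min}:=\inf_{i,x,y}\hat\pi_i(y\mid x)$ to be positive.

**Notation.** We abbreviate $V_{\alpha,R_j}$ to $V_j$ for $j\in\{1,\dots,m,w\}$. We write
$$\langle f,\pi\rangle=\mathbb E_{x\sim\mathcal D}\sum_y f(x,y)\,\pi(y\mid x),$$
extended linearly to differences of policies. For policies, $\mathrm{KL}(\pi\|\pi')=\langle\log(\pi/\pi'),\pi\rangle$ is the divergence averaged over prompts. Terms with coefficient zero are dropped.

The experts' expected rewards and KL penalties are understood to be finite. Since $\hat\pi_i\ge p_{\min}$, this makes $(1-\alpha)R_i(\cdot,y)$ and $\alpha\log\pi_{\rm ref}(y\mid\cdot)$ integrable for every $y$. Hence all the expectations below are finite.

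## 3 Theory for Logit Mixing

### 3.1 Sensitivity Bounds

**Theorem 1.** *Fix any $\alpha\in[0,1]$ and any weights $w$. If each $\hat\pi_i$ is $\varepsilon$-optimal for $R_i$, then*

$$
V^\star_{\alpha,R_w}-V_{\alpha,R_w}(\hat\pi_w)\le\frac{\varepsilon}{p_{\min}}.
$$

Taking $m=2$ and $w=(1-\lambda,\lambda)$ gives the theorem of [9] in full. Indeed, $\varepsilon/p_{\min}$ is at most the last term of (1), and the other terms are nonnegative. The big-$\mathcal O$ version in the main text of [9] has $p_{\min}^{-2}$ in place of $4|\mathcal A|p_{\min}^{-1}$. It also follows, because $p_{\min}^{-1}\le p_{\min}^{-2}$.

The same proof gives more when the experts overlap well. Section 4 relates the following bound to [4].

**Corollary 1.** *Suppose each $\hat\pi_i$ is $\varepsilon_i$-optimal for $R_i$, and let $c_i=\sup_{x,y}\hat\pi_w(y\mid x)/\hat\pi_i(y\mid x)$. Then the sub-optimality of $\hat\pi_w$ for $R_w$ is at most $\sum_iw_ic_i\varepsilon_i$. For two experts, $c_1\le C_{\hat\pi_1,\hat\pi_2}$ and $c_2\le C_{\hat\pi_2,\hat\pi_1}$.*

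### 3.2 An Example for Tightness

Take one prompt, two outputs, $\alpha=0$, $w=(\tfrac12,\tfrac12)$ and $0<p\le\tfrac12$. Let

$$
\hat\pi_1=(p,1-p),\qquad \hat\pi_2=(1-p,p),\qquad R_1=(0,\varepsilon/p),\qquad R_2=(0,0).
$$

Both experts are $\varepsilon$-optimal, and $p_{\min}=p$. The mixture is uniform and $R_w=(0,\varepsilon/(2p))$, so its sub-optimality is $\varepsilon/(4p_{\min})$. Thus the constant in Theorem 1 cannot be improved by more than a factor of four.

### 3.3 Proofs

*Proof of Theorem 1.* Let $t=p_{\min}$ and fix any policy $\rho$.

**Exchanging the mixture for $\rho$.** Since $t\hat\pi_w\le t\le\hat\pi_i$, we can write $\hat\pi_i=t\hat\pi_w+(1-t)\nu_i$ for some policy $\nu_i$. Define the policy $\rho_i=t\rho+(1-t)\nu_i$. By construction and by convexity of KL (Lemma 1, applied at each prompt),

$$
\rho_i-\hat\pi_i=t(\rho-\hat\pi_w),\qquad \mathrm{KL}(\rho_i\|\hat\pi_i)\le t\,\mathrm{KL}(\rho\|\hat\pi_w). \tag{3}
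$$

**Comparing the values.** For $j\in\{1,\dots,m,w\}$, put $g_j=(1-\alpha)R_j-\alpha\log(\hat\pi_j/\pi_{\rm ref})$. Splitting $\log(\pi/\pi_{\rm ref})=\log(\pi/\hat\pi_j)+\log(\hat\pi_j/\pi_{\rm ref})$ in the objective gives, for every policy $\pi$,

$$
V_j(\pi)-V_j(\hat\pi_j)=\langle g_j,\pi-\hat\pi_j\rangle-\alpha\,\mathrm{KL}(\pi\|\hat\pi_j). \tag{4}
$$

By the $\varepsilon$-optimality of $\hat\pi_i$, and then (4) and (3),

$$
\frac{\varepsilon}{t}\ \ge\ \frac{V_i(\rho_i)-V_i(\hat\pi_i)}{t}\ \ge\ \langle g_i,\rho-\hat\pi_w\rangle-\alpha\,\mathrm{KL}(\rho\|\hat\pi_w). \tag{5}
$$

**Averaging over the experts.** By (2), $\sum_iw_ig_i$ differs from $g_w$ by a function of $x$ alone, and such a function pairs to zero with $\rho-\hat\pi_w$. So the $w$-average of the right side of (5) equals $V_w(\rho)-V_w(\hat\pi_w)$, by (4). Taking the supremum over $\rho$ proves the theorem. ∎

The next lemma is a special case of the joint convexity of KL [1, Theorem 2.7.2]. We include its proof for completeness.

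**Lemma 1.** *Let $P,Q,N$ be distributions on $\mathcal A$ with $Q>0$, and let $t\in(0,1]$. Then*
$$\mathrm{KL}\big(tP+(1-t)N\,\|\,tQ+(1-t)N\big)\le t\,\mathrm{KL}(P\|Q).$$

*Proof.* Fix $y$ and put $a=tP(y)$, $b=tQ(y)$ and $c=(1-t)N(y)$. The ratio $\frac{a+c}{b+c}$ is the average of $\frac ab$ and $1$ with weights $\frac b{b+c}$ and $\frac c{b+c}$. Since $u\log u$ is convex and vanishes at $1$, we get $(a+c)\log\frac{a+c}{b+c}\le a\log\frac ab$. Sum over $y$. ∎

*Proof of Corollary 1.* The derivation of (5) needs only $0<t\le 1$ and $t\hat\pi_w\le\hat\pi_i$. For expert $i$ we may therefore take $t=1/c_i$. The left side of (5) becomes $c_i\varepsilon_i$, and the averaging step is unchanged.

For two experts with $w=(1-\lambda,\lambda)$, let $C=C_{\hat\pi_1,\hat\pi_2}$. From $\hat\pi_2\le C\hat\pi_1$ we obtain
$$C^{\lambda-1}\hat\pi_2\le\hat\pi_1^{1-\lambda}\hat\pi_2^{\lambda}\le C^\lambda\hat\pi_1 .$$
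Summing the first inequality over $y$ gives $Z\ge C^{\lambda-1}$. The second then gives $\hat\pi_w\le C\hat\pi_1$. The bound on $c_2$ is symmetric. ∎

## 4 Related Works

**Exact experts.** Liu et al. [5] and Shi et al. [8] show that the optimal policy for a weighted reward is the normalized geometric mean of the single-reward optima. This *product formula* is the case $\varepsilon=0$, $\alpha>0$ of Theorem 1, and our proof does not use it.

**Approximate experts.** The proof in [9] uses five lemmas, including Hoeffding's lemma and an eigenvalue bound for the softmax Hessian. We could not justify two of its steps as written. One uses strong convexity to bound a norm where it bounds the squared norm, and the other applies a density-ratio bound to an integrand of varying sign. Theorem 1 confirms the stated result independently of those steps. Shi et al. [8] also study how expert errors propagate, and Hamidieh et al. [2] give a guarantee when the target reward is uniformly close to a combination of the experts' implicit rewards.

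The closest work is that of Kurennoy et al. [4, Appendix B.7, Proposition 6]. For a positive KL weight, they control the mismatch between the mixture and the optimum through the experts' regrets and the same ratios $c_i$. Coverage bounds of this type should be credited to them, and what we claim as new is the proof. Their analysis is set up through the exact optima $\pi_i^\star$, the product formula, and the residuals $b_i=\log(\hat\pi_i/\pi_i^\star)$.

**Comparison of the proofs.** We have not compared against the exact inequality and proof printed in [4]. As a benchmark, we give the shortest argument we know in their setup. For $\alpha>0$, one first derives the closed form of the optimum and shows that sub-optimality equals $\alpha$ times the KL-divergence to it. One then derives the product formula. Finally, at each prompt, with $b=\sum_iw_ib_i$ and $\varphi(u)=e^{-u}+u-1\ge0$,

$$
\begin{aligned}
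\mathrm{KL}(\hat\pi_w\|\pi_w^\star)&=\mathbb E_{\hat\pi_w}b+\log\mathbb E_{\hat\pi_w}e^{-b}\le\mathbb E_{\hat\pi_w}\varphi(b)\le\sum_iw_i\,\mathbb E_{\hat\pi_w}\varphi(b_i)\\
&\le\sum_iw_ic_i\,\mathbb E_{\hat\pi_i}\varphi(b_i)=\sum_iw_ic_i\,\mathrm{KL}(\hat\pi_i\|\pi_i^\star).
\end{aligned}
$$

The table compares the ingredients of the two routes.

| | Closed-form route | Exchange argument |
|---|---|---|
| Facts about the optima | closed form, sub-optimality as a KL, product formula | none |
| Further identities | log-partition form of KL; $\mathbb E_{\hat\pi_i}\varphi(b_i)$ as a KL | (4) |
| Inequalities | $\log z\le z-1$, Jensen, change of measure | convexity of KL |
| The case $\alpha=0$ | needs a separate argument or a limit | included |

**Techniques.** Our ingredients are classical. Splitting off a dominated distribution is the minorization device of Markov chain theory [6]. Transferring an entropy bound across a bounded density ratio is in the spirit of the Holley–Stroock perturbation argument [3], as is the benchmark above. The function $g_j$ is the scaled reward minus the implicit reward of Rafailov et al. [7], and (4) is the usual Bregman expansion of the objective.

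## 5 Conclusion

We proved the logit-mixing theorem of [9], with a smaller constant and for any number of rewards, by transferring an improvement of the mixture to its experts. The argument also explains the role of coverage: $1/c_i$ is the largest fraction of expert $i$ that is a copy of the mixture, and so the largest fraction that can be exchanged.

## Limitations

As in the analysis of [9], the mixture is normalized over whole outputs, and optimality is measured against all policies. Mixing token by token generally gives a different distribution [4, 5], which Theorem 1 does not cover. For long outputs $p_{\min}$ is very small, and Corollary 1 is the more informative bound.

## References

[1] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[2] K. Hamidieh, G. Daras, and A. Torralba. PoEM: Predicting RL outcomes from existing policies. arXiv:2609.30226, 2026.

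[3] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46:1159–1194, 1987.

[4] A. Kurennoy, R. Yarullin, and F. Reid. Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.

[5] T. Liu, S. Guo, L. Bianco, et al. Decoding-time realignment of language models. *ICML*, 2024. arXiv:2402.02992.

[6] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:309–318, 1978.

[7] R. Rafailov, A. Sharma, E. Mitchell, et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

[8] R. Shi, Y. Chen, Y. Hu, et al. Decoding-time language model alignment with multiple objectives. *NeurIPS*, 2024. arXiv:2406.18853.

[9] K. Wang, R. Kidambi, R. Sullivan, et al. Conditional Language Policy: A general framework for steerable multi-objective finetuning. *Findings of EMNLP*, 2024. arXiv:2407.15762.
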